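# The Exact Snapshot Threshold for Model Selection With Covariance Matching in Unknown Structured Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of $s$ Gaussian sources out of $N$ candidates from $L$ snapshots of $m$ sensors, when the noise covariance is only known to lie in a linear family of dimension $\kappa$. Owrang, Bresler and Jansson applied the extended Fisher information criterion to this problem and stated its consistency for bounded $s$. We show that their criterion can fail whenever $m\ll L\ll m^2/\ln m$. Computing the weight from held-out snapshots restores consistency, for general designs and growing $s$. For Gaussian designs with many or weak sources, we then determine the required number of snapshots, including its constant. With source power $p$ and nominal noise level $\sigma^2$, it equals
$$\frac{(s+\sigma^2/p)^2}{m^2-\kappa}\left(\sqrt{2\ln N}+\sqrt{2\ln s}\right)^2$$
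under explicit growth conditions, which allow $s$ to be nearly quadratic in $m$ and $\kappa$ to be proportional to $m^2$. Above this threshold, the true support minimizes the criterion and is found by a short sequence of non-negative Lasso programs. Below it, every estimator fails in the minimax sense.

*Keywords:* Model selection, covariance matching, extended Fisher information criterion, non-negative Lasso, multiple measurement vectors, sharp threshold

## 1. Introduction

When several measurement vectors share a sparse support, their covariance can reveal that support even if no single vector does. For uncorrelated sources, the covariance of $m$ sensors supplies $m^2$ linear equations in the source powers. One can therefore identify more sources than sensors [2], and one can spend some of the equations on an unknown noise covariance [3]. The cost is the number of snapshots needed to estimate the covariance.

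Owrang, Bresler and Jansson [1] treat linearly parameterized noise by a covariance matching based Lasso (COM-Lasso), tuned by the extended Fisher information criterion (EFIC). Their main theorem states that exhaustive minimization of EFIC is consistent for a bounded number of sources. Its proof treats the weighted residual as Gaussian. The appropriate growth of $L$ with $m$ is left open, as is the link between EFIC and the Lasso.

Finite-sample guarantees are available for known white noise. Khanna and Murthy [4] give them for constrained sparse Bayesian learning. Fengler et al. [5] allow $s$ of order $m^2/\ln^2(eN/s)$. For $s\ge m$, comparable powers and moderate noise, their Theorem 1 shows that an exhaustive likelihood search succeeds with $O((s/m)^2\ln^2(eN/s)\ln N)$ snapshots. Ramesh et al. [6] obtain the optimal order $(s/m)^2\ln N$ in a different model, where the design is redrawn for each snapshot. An extended Bayesian criterion for linear covariance models of bounded size is analyzed in [7]. To our knowledge, the exact threshold for a common design with $s\gg m$ has not been determined, even for known noise.

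In this paper, we determine this threshold and the price of not knowing the noise. We first prove a finite-sample guarantee for arbitrary designs (Theorem 1). We then prove consistency of EFIC with a held-out weight for growing supports (Theorem 2), and show that the original weight does not have this property (Proposition 1). Our main result, Theorem 3, gives matching upper and lower bounds for Gaussian designs. Compared with the bound of [5], it removes the factor $\ln^2(eN/s)$, identifies the constant, and is attained in polynomial time with unknown powers and unknown noise. The expression $\sqrt{2\ln N}+\sqrt{2\ln s}$ itself is the known exact recovery boundary of the Gaussian sequence model [8, 9].

## 2. Method

### 2.1. Data Model and Problem Formulation

As in [1], the snapshots $y(t)\in\mathbb C^m$ are i.i.d. $\mathcal{CN}(0,R)$, where
$$R=\sum_{i\in\mathcal S}p_i\,a_ia_i^H+\Sigma. \tag{1}$$
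The design $A=[a_1,\dots,a_N]$ is known. The support $\mathcal S$, the powers $p_i>0$ and the noise covariance $\Sigma\succ0$ are unknown. We assume $1\le s=|\mathcal S|\le K\le N/2$, with $K$ known.

Let $\mathcal H$ be the real space of $m\times m$ Hermitian matrices, with $\langle X,Y\rangle=\operatorname{tr}(XY)$. We write $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and spectral norms. The matrix $\Sigma$ lies in a known subspace $\mathcal Q\subset\mathcal H$ of dimension $\kappa$, with orthogonal projector $P_{\mathcal Q}$. The abbreviation *whp* means with probability tending to one.

### 2.2. The Covariance Model

For a weight $M\succ0$, let $\mathcal T_MX$ be the orthogonal projection of $M^{-1/2}XM^{-1/2}$ onto the complement of $M^{-1/2}\mathcal QM^{-1/2}$. Then
$$\|\mathcal T_MX\|_F=\min_{Q\in\mathcal Q}\|M^{-1/2}(X-Q)M^{-1/2}\|_F .$$
Hence $\alpha_1M'\preceq M\preceq\alpha_2M'$ implies
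$$\alpha_2^{-1}\|\mathcal T_{M'}X\|_F\le\|\mathcal T_MX\|_F\le\alpha_1^{-1}\|\mathcal T_{M'}X\|_F. \tag{2}$$
Let $\hat R$ be the sample covariance of $L$ snapshots. Applying $\mathcal T_M$ eliminates $\Sigma$ and gives the regression
$$z:=\mathcal T_M\hat R=\sum_{i\in\mathcal S}p_i\phi_i+e,\qquad \phi_j=\mathcal T_M(a_ja_j^H),\qquad e=\mathcal T_M(\hat R-R).$$
We assume that any $2K$ of the $\phi_j$ are linearly independent, which does not depend on $M$. Put $\tilde\phi_j=\phi_j/\|\phi_j\|_F$, and let $\Pi_{\mathcal I}$ project onto the span of $\{\phi_j:j\in\mathcal I\}$.

Let $C=C(M)\in(0,1]$ and $\Delta=\Delta(M)>0$ be the largest numbers such that, for all $2K$-sparse $v\in\mathbb R^N$,
$$\Big\|\sum_jv_j\tilde\phi_j\Big\|_F^2\ge C\|v\|_2^2,\qquad \Big\|\sum_jv_j\phi_j\Big\|_F^2\ge\Delta\sum_{i\in\mathcal S}\frac{v_i^2}{p_i^2}. \tag{3}$$
Thus $C$ measures incoherence and $\Delta$ measures signal strength. The restricted eigenvalue property of [1], with constant $C_{\min}$, gives $\|\mathcal T_I\sum_jv_ja_ja_j^H\|_F^2\ge C_{\min}\sum_jv_j^2\|a_j\|_2^4$. By (2), it implies
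$$C(I)\ge C_{\min},\qquad \Delta(M)\ge C_{\min}\min_{i\in\mathcal S}p_i^2\|a_i\|_2^4/\|M\|^2. \tag{4}$$

### 2.3. Covariance Matching With a Held-out Weight

We minimize, over $|\mathcal I|\le K$, the criterion
$$g(\mathcal I)=L\|\Pi_{\mathcal I}^\perp z\|_F^2+\operatorname{pen}(\mathcal I).$$
Up to an additive constant, the EFIC of [1] is the case $M=\hat R$ and
$$\operatorname{pen}(\mathcal I)=\ln\det\big(L\langle\phi_i,\phi_j\rangle\big)_{i,j\in\mathcal I}+2c|\mathcal I|\ln N. \tag{5}$$
We use only two numbers $\rho_-,\rho_+>0$ attached to the penalty. Adding an index outside $\mathcal S$ must raise it by at least $\rho_-$, and adding an index of $\mathcal S$ must raise it by at most $\rho_+$. The flat penalty $\rho|\mathcal I|$ has $\rho_\pm=\rho$.

We compute $M$ from the sample covariance $\hat R'$ of $L'$ additional snapshots. Independent weighting of this kind was proposed by Altonji and Segal [10] to remove small-sample bias. Conditionally on the additional snapshots, $M$ is fixed.

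To avoid exhaustive search, we use the following iteration, whose first step is COM-Lasso with weight $M$. It is the local linear approximation [11] of the minimax concave penalty [12].

**Algorithm 1.** Given $\lambda,\alpha>0$, start from $u^{(0)}=0$ and compute
$$u^{(k+1)}\in\arg\min_{u\ge0}\ \frac12\Big\|z-\sum_ju_j\tilde\phi_j\Big\|_F^2+\sum_j\big(\lambda-\alpha u_j^{(k)}\big)_+u_j .$$
After $k$ steps, return $\{j:u_j^{(k)}>\lambda/(2\alpha)\}$.

### 2.4. Exact Support Recovery for Finite $L$

**Theorem 1.** *Let $M$ be fixed with $R\preceq\nu M$, and let $0<\delta<1$. Put*
$$\tau(x)=\sqrt{2x/L}+x/L,\qquad t_0=\nu\,\tau\big(\ln(2N/\delta)\big),\qquad t_1=\nu\,\tau\big(\ln(s/\delta)\big).$$
*With probability at least $1-2\delta$, the following statements hold.*

*(a) If $\rho_->Lt_0^2/C$ and $\sqrt\Delta>t_1+\sqrt{\rho_+/(CL)}$, then $\mathcal S$ is the unique minimizer of $g$.*

*(b) If $\lambda>t_0$, $\sqrt\Delta\ge t_1+\lambda/\alpha$ and*
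$$\alpha<C':=C-\frac{(1-C)s}{2K-1}\Big(1+\frac{\lambda}{\lambda-t_0}\Big)^2,$$
*then Algorithm 1 returns $\mathcal S$ for every $k>\ln(2\sqrt s)/\ln(C'/\alpha)$.*

*Proof.* Let $W=R^{-1/2}\hat RR^{-1/2}$ and $U=M^{-1/2}R^{1/2}$. For $D$ in the range of $\mathcal T_M$,
$$\langle D,e\rangle=\langle U^HDU,W-I\rangle,\qquad\|U^HDU\|_F\le\nu\|D\|_F. \tag{6}$$
Write $\Pi_{\mathcal S}z=\sum_{i\in\mathcal S}\hat p_i\phi_i=\sum_{i\in\mathcal S}\hat u_i\tilde\phi_i$, with $\hat u_j=0$ off $\mathcal S$. Then
$$\gamma_j:=\langle\tilde\phi_j,\Pi_{\mathcal S}^\perp z\rangle=\langle\Pi_{\mathcal S}^\perp\tilde\phi_j,e\rangle,\qquad \hat p_i-p_i=\frac{\langle\Pi^\perp_{\mathcal S\setminus i}\phi_i,e\rangle}{\|\Pi^\perp_{\mathcal S\setminus i}\phi_i\|_F^2}.$$
By (3), $p_i\|\Pi^\perp_{\mathcal S\setminus i}\phi_i\|_F\ge\sqrt\Delta$. Lemma 1(i) in the Appendix and a union bound show that, with probability at least $1-2\delta$,
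$$\max_j|\gamma_j|\le t_0,\qquad\min_{i\in\mathcal S}\hat p_i/p_i\ge1-t_1/\sqrt\Delta. \tag{7}$$
We work on this event. Under either set of hypotheses, $\hat u_i\ge\sqrt\Delta-t_1>0$ on $\mathcal S$. Also $\gamma_i=0$ on $\mathcal S$.

*(a)* Let $k_0=|\mathcal I\setminus\mathcal S|$, $k_1=|\mathcal S\setminus\mathcal I|$ and $D=\Pi_{\mathcal I}z-\Pi_{\mathcal S}z=\sum_jv_j\tilde\phi_j$. Here $v$ is supported on $\mathcal I\cup\mathcal S$, and $v_i=-\hat u_i$ on $\mathcal S\setminus\mathcal I$. Comparing both penalties with that of $\mathcal I\cap\mathcal S$ gives
$$g(\mathcal I)-g(\mathcal S)\ge L\|D\|_F^2-2L\langle D,\Pi_{\mathcal S}^\perp z\rangle+k_0\rho_--k_1\rho_+. \tag{8}$$
Use (3), and use $Cv_j^2-2t_0|v_j|\ge-t_0^2/C$ on $\mathcal I\setminus\mathcal S$. The right side of (8) is then at least
$$k_1\big[LC(\sqrt\Delta-t_1)^2-\rho_+\big]+k_0\big[\rho_--Lt_0^2/C\big],$$
which is positive unless $\mathcal I=\mathcal S$.

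*(b)* We use a contraction argument of the type in [13]. Let $G$ be the Gram matrix of the $\tilde\phi_j$. Oliveira's transfer principle [14] gives, for all $v$,
$$v^TGv\ge C\|v\|_2^2-(1-C)\|v\|_1^2/(2K-1). \tag{9}$$
To see this, draw $2K$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_j)$ times the $j$th unit vector with probability $|v_j|/\|v\|_1$. The form $G-CI$ is non-negative on their average, and taking expectations gives (9).

Fix $k$ and put
$$v=u^{(k+1)}-\hat u,\qquad w_j=(\lambda-\alpha u_j^{(k)})_+,\qquad h_j^{(k)}=\min\{\alpha|u_j^{(k)}-\hat u_j|,\lambda\}.$$
On $\mathcal S$ we have $0\le w_j\le h_j^{(k)}$, because $\alpha\hat u_j\ge\lambda$. Off $\mathcal S$ we have $w_j=\lambda-h_j^{(k)}$ and $v_j\ge0$. Since $\hat u$ is feasible, optimality of $u^{(k+1)}$ gives $v^T(Gv-\gamma+w)\le0$. Therefore
$$v^TGv+(\lambda-t_0)\|v_{\mathcal S^c}\|_1\le\|h^{(k)}\|_2\|v\|_2 .$$
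Suppose $\|h^{(k)}\|_2\le\lambda\sqrt s$, as holds for $k=0$. Then $\|v\|_1\le(1+\frac{\lambda}{\lambda-t_0})\sqrt s\,\|v\|_2$, and (9) yields $C'\|v\|_2\le\|h^{(k)}\|_2$. Thus $\|h^{(k+1)}\|_2\le(\alpha/C')\|h^{(k)}\|_2$. By induction,
$$\|u^{(k)}-\hat u\|_2\le(\alpha/C')^k\sqrt s\,\lambda/\alpha\qquad(k\ge1).$$
For the stated $k$, this is less than $\lambda/(2\alpha)$. $\square$

Theorem 1 needs neither $L\ge m$ nor an irrepresentable condition. For example, suppose that $K$, $C_{\min}$ and the powers are fixed, $\|\Sigma\|=O(1)$ and $\|a_j\|_2^2\asymp m$. Take $M=2(\operatorname{tr}\hat R')I$, with $L'\to\infty$ arbitrarily slowly. By Chebyshev's inequality, $R\preceq M$ and $\|M\|=O(m)$ whp. Then (4) bounds $C$ and $\Delta$ below, so a suitable flat penalty recovers $\mathcal S$ from $O(\ln N)$ snapshots.

## 3. Choice of the Penalty and the Weight

The penalty in Theorem 1 depends on $C$. The next result removes this dependence. All parameters may vary with $N$.

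**Theorem 2.** *For every $c_0>1$ there is a constant $B$ with the following property. Let $N\to\infty$ and $L/\min\{m,K\ln N\}\to\infty$, and let the fixed weights satisfy $R\preceq(1+o(1))M$. If*
$$\rho_-\ge2c_0\ln N\qquad\text{and}\qquad L\Delta(M)\ge B\max\{\rho_+,\ln N\},$$
*then whp $\mathcal S$ is the unique minimizer of $g$.*

We make two comments. First, if $M=\hat R'$ and $L'/m\to\infty$, then Lemma 2 and (2) show that the condition on the weight holds whp and that $\Delta(M)/\Delta(R)\to1$ in probability. The theorem then applies to any design and noise family with sufficient signal strength. It puts no separate restriction on $K$, on the column norms, or on the eigenvalues of $\Sigma$.

Second, the original penalty (5) is covered. Its increment is $2c\ln N+\ln(L\|\Pi_{\mathcal I}^\perp\phi_j\|_F^2)$. In the setting of [1], $N=l^d$ with $l$ the dimension of the span of the $\phi_j$, the powers are fixed, and $\|a_j\|_2^2/\|R\|=\Omega(m^{-r})$. Hence $\|\Pi_{\mathcal I}^\perp\phi_j\|_F^2=\Omega(m^{-2r})$ whp for $M=\hat R'$. Condition (16) of [1] on $c$ then permits $\rho_-=2(1+1/d)\ln N-O(1)$, while $\rho_+=O(\ln(NL))$. For columns of comparable norm, (4) gives $\Delta=\Omega(1)$, and the signal condition follows from $L/m\to\infty$.

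The held-out weight cannot be replaced by $\hat R$.

**Proposition 1.** *There are models satisfying the hypotheses of [1, Theorem 2], with $s=1$, $K=2$, unit-norm columns, unit power and $\Sigma=I$, for which the following holds. If $m\ll L\ll m^2/\ln m$, then the criterion with $M=\hat R$, penalty (5) and any bounded $c$ selects $\mathcal S$ with probability tending to zero.*

This range includes the rate $L=4m\ln m$ used in the experiments of [1]. So [1, Theorem 2], read as a joint limit, needs a further hypothesis. On the same models, the held-out criterion succeeds by Theorem 2.

## 4. Results for Gaussian Designs

Let $m,N\to\infty$, and assume the following.

**(G1)** The $a_j$ are i.i.d. $\mathcal{CN}(0,I)$, the family $\mathcal Q$ contains $I$, and
$$K\ln^2(eN/K)+m\ln N=o(m^2-\kappa). \tag{10}$$

**(G2)** There is a deterministic $\Sigma_0\in\mathcal Q$, $\Sigma_0\succ0$, with $\|\Sigma-\Sigma_0\|=o(\Lambda_{\min}(\Sigma_0))$. The matrix $R_0=\Sigma_0+(\sum_ip_i)I$ has bounded condition number, and $m\max_ip_i=o(\Lambda_{\min}(R_0))$.

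Here $\Lambda_{\min}$ is the smallest eigenvalue. The support and powers are independent of $A$, while $\Sigma$ may depend on $A$ and $\mathcal S$. The main case is $\Sigma=\Sigma_0$, and our estimator does not know $\Sigma_0$. Define
$$J=\mathbb E\|\mathcal T_{R_0}(a_1a_1^H)\|_F^2,\qquad L^\star=\frac{(\sqrt{2\ln N}+\sqrt{2\ln s})^2}{p_{\min}^2\,J},\qquad p_{\min}=\min_{i\in\mathcal S}p_i .$$

To quantify the cost of learning the weight, let $\ell(\mathcal Q)$ be the infimum of $b^2(1+\ln|\mathcal E|)$ over $b\ge1$ and finite subsets $\mathcal E$ of the Frobenius unit ball of $\mathcal H$ such that
$$\|Q\|\le b\max_{E\in\mathcal E}|\langle E,Q\rangle|\qquad\text{for all }Q\in\mathcal Q .$$
By Lemma 2, $\ell(\mathcal Q)$ is $O(\min\{\kappa,m\})$ for every family. It is $O(\ln m)$ for diagonal noise and fixed bandwidths, and $O(\ln^2m)$ for Toeplitz noise.

**Theorem 3.** *Assume (G1) and (G2), and fix $0<\varepsilon<1$.*

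*(i) Let $L\ge(1+\varepsilon)L^\star$, and take $M=P_{\mathcal Q}\hat R'$ with $L'/\ell(\mathcal Q)\to\infty$. Fix $1<c<\sqrt{1+\varepsilon}$. Then whp $M\succ0$, and $\mathcal S$ is the unique minimizer of $g$ with penalty $2c|\mathcal I|\ln N$. Moreover, Algorithm 1 with $\lambda=\sqrt{2c\ln N/L}$ and $\alpha=c^{-1/2}$ returns $\mathcal S$ whp after $O(\ln 2K)$ steps.*

*(ii) Let all powers equal $p$, and let $\mathcal S$ be uniform among the sets of size $s$. Suppose that either*

- *(a) $\kappa=o(m^2)$, or*
- *(b) $p(\sqrt{sm}+m)=o(\Lambda_{\min}(\Sigma_0))$.*

*Then there is a choice of $\Sigma$ allowed by (G2) for which every estimator using at most $(1-\varepsilon)L^\star$ snapshots finds $\mathcal S$ with probability tending to zero. This holds even if $s$, $p$ and $\Sigma_0$ are known. In case (a), one can take $\Sigma=\Sigma_0$.*

The two parts match whenever $L^\star\gg\ell(\mathcal Q)$, since one can then take $L'=o(L^\star)$. Assumption (G2) forces $L^\star\gg\ln N$. For $N\ge m$, the match is therefore automatic for white, diagonal and fixed-bandwidth noise. It holds for every family once $L^\star\gg m$.

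For $\Sigma_0=\sigma^2I$ and equal powers, the last condition in (G2) reads $s+\sigma^2/p\gg m$. Lemma 3 gives $J=(m^2-\kappa)/(\sigma^2+sp)^2$, so
$$L^\star=\frac{(s+\sigma^2/p)^2}{m^2-\kappa}\left(\sqrt{2\ln N}+\sqrt{2\ln s}\right)^2 .$$
The noise family enters only through its dimension, and the price of not knowing the noise is the factor $1/(1-\kappa/m^2)$. For example, let $N=m^3$, $K=s\sim m^{7/4}$ and $\sigma^2=sp$. Then any family containing $I$ with $\kappa\sim m^2/2$ doubles the threshold.

## 5. Conclusion

Covariance matching with a held-out weight gives consistent model selection for growing supports and arbitrary linear noise families. For Gaussian designs, it attains the exact snapshot threshold in polynomial time. We have not determined the constant for strong sources that can be recovered from $O(\ln N)$ snapshots, or when $L^\star=O(\ell(\mathcal Q))$. For $\kappa$ proportional to $m^2$, our lower bound also requires the noise floor in condition (b).

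## 6. Appendix

In Lemmas 1, 2 and 4, $W$ is the sample covariance of $L$ i.i.d. $\mathcal{CN}(0,I_m)$ vectors.

**Lemma 1.** *(i) For i.i.d. standard exponentials $\chi_k$ and real $w_k$,*
$$\Pr\Big\{\sum_kw_k(\chi_k-1)>\|w\|_2\sqrt{2x}+\|w\|_\infty x\Big\}\le e^{-x}.$$
*In particular, $\Pr\{\langle D,W-I\rangle>\|D\|_F\,\tau(x)\}\le e^{-x}$ for $D\in\mathcal H$.*

*(ii) If $\operatorname{tr}D=0$, $\|D\|_F\le1$, $L>m$ and $t,b>0$, then*
$$\Pr\{\langle D,W\rangle>t,\ \|W\|\le b\}\le e^{-(L-m)t^2/(2b^2)}.$$

*Proof.* (i) For $0<\theta<1/\|w\|_\infty$, the cumulant generating function satisfies
$$\sum_k[-\theta w_k-\ln(1-\theta w_k)]\le\frac{\theta^2\|w\|_2^2}{2(1-\theta\|w\|_\infty)}. \tag{11}$$
The claim is the sub-gamma tail bound [15, Section 2.4]. For the special case, diagonalize $D$.

(ii) The density of $W$ is proportional to $(\det W)^{L-m}e^{-L\operatorname{tr}W}$. On the convex set $\{0\prec W\preceq bI\}$, its negative logarithm has Hessian at least $(L-m)/b^2$. Condition on this set. By the Brascamp–Lieb inequality [16], $\langle D,W\rangle$ has variance at most $b^2/(L-m)$ under every exponential tilt. Its conditional mean is zero, because the conditional mean of $W$ is a multiple of $I$ by unitary invariance. Its cumulant generating function is thus at most $\theta^2b^2/(2(L-m))$, and Chernoff's bound applies. $\square$

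**Lemma 2.** *If $L'/\ell(\mathcal Q)\to\infty$, then*
$$\|P_{\mathcal Q}(\hat R'-R)\|=O_P\big(\|R\|\sqrt{\ell(\mathcal Q)/L'}\big).$$
*Always $\ell(\mathcal Q)=O(\min\{\kappa,m\})$. Further, $\ell(\mathcal Q)=O(w^2\ln m)$ if the matrices in $\mathcal Q$ have at most $w$ nonzero entries per row, and $\ell(\mathcal Q)=O(\ln^2m)$ if they are Toeplitz. In particular, $\|W-I\|=O_P(\sqrt{m/L})$ when $L\gg m$.*

*Proof.* Apply Lemma 1(i) to $\pm R^{1/2}(P_{\mathcal Q}E)R^{1/2}$ for $E\in\mathcal E$, and take a union bound. This proves the first claim.

The matrices $uu^H$, with $u$ in a $1/4$-net of the unit sphere of $\mathbb C^m$, give $\ell=O(m)$. A $1/2$-net of the unit sphere of $\mathcal Q$ gives $\ell=O(\kappa)$. For sparse rows, use $\|Q\|\le w\max_{i,j}|Q_{ij}|$.

The norm of a Toeplitz matrix is at most the supremum of its symbol. By Bernstein's inequality for trigonometric polynomials, this is at most twice the maximum over $O(m)$ equispaced frequencies. Evaluation of the symbol at one frequency is a functional with squared Frobenius norm $\sum_{|k|<m}(m-|k|)^{-1}=O(\ln m)$.

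The last claim is the case $\mathcal Q=\mathcal H$, $R=I$. $\square$

**Lemma 3.** *Let the $a_j$ be i.i.d. $\mathcal{CN}(0,I)$.*

*(i) Let $\mathcal Q$ be any subspace satisfying (10), and put $n=m^2-\kappa$. Let $I\preceq R_0\preceq O(1)I$, $\psi_j=\mathcal T_{R_0}(a_ja_j^H-I)$ and $J=\mathbb E\|\psi_1\|_F^2$. Then $n/\|R_0\|^2\le J\le n$. Whp, uniformly over $2K$-sparse $v$,*
$$\Big\|\sum_jv_j\psi_j\Big\|_F^2=(1+o(1))\,J\,\|v\|_2^2 .$$

*(ii) Let $\mathcal P:\mathcal H\to\mathcal H$ be a fixed linear map with $\|\mathcal PX\|_F\le b\|X\|_F$, and fix $\mathcal S$ and $\mathbf p=(p_i)_{i\in\mathcal S}$. For an absolute constant $B_0$, with probability at least $1-e^{-m}$,*
$$\Big\|\mathcal P\sum_{i\in\mathcal S}p_i(a_ia_i^H-I)\Big\|\le B_0b\,\big(\|\mathbf p\|_2\sqrt m+\|\mathbf p\|_\infty m\big).$$

*Proof.* (i) Since $\operatorname{Var}(a_1^HDa_1)=\|D\|_F^2$, the matrix $a_1a_1^H-I$ is isotropic in $\mathcal H$. The map $\mathcal T_{R_0}$ has rank $n$, and its nonzero singular values lie in $[1/\|R_0\|,1]$. This gives the bounds on $J$.

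The function $f(a)=\|\mathcal T_{R_0}(aa^H-I)\|_F$ has gradient of norm at most $2\|a\|_2$. The Gaussian moment inequality [17] states that $\|f-\mathbb Ef\|_{L^q}=O(\sqrt q)\,\|\nabla f\|_{L^q}$ for $q\ge2$. Here the right side is $O(\sqrt{q(m+q)})$. Taking $q=2$ and then $q=\ln N$ gives
$$\max_j\big|\|\psi_j\|_F-\sqrt J\big|=O_P(\sqrt{m\ln N})=o_P(\sqrt J). \tag{12}$$

As in [5], we now use the following result of Adamczak et al. [18, Theorem 3.3]. Let $X_1,\dots,X_N\in\mathbb R^n$ be independent and centered, with one-dimensional marginals of bounded sub-exponential norm. Let $k\le\min\{n,N\}$, $0<\theta<1$ and $\Gamma=\ln(eN\sqrt n/k^{3/2})$. Then the restricted isometry constant of order $k$ of $[X_1,\dots,X_N]/\sqrt n$ is at most $O(\Gamma\sqrt{k/n})+\theta$, except with probability at most
$$O(1)\,e^{-\Omega(\Gamma\sqrt k)}+2\Pr\Big\{\max_j\big|\|X_j\|_2^2/n-1\big|\ge\theta\Big\}.$$
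Take $X_j=\sqrt{n/J}\,\psi_j$ in the range of $\mathcal T_{R_0}$, and $k=2K$. The marginals are sub-exponential by Lemma 1(i). By (10), $\Gamma\to\infty$ and $\Gamma\sqrt{k/n}\to0$. Together with (12), this proves (i).

(ii) For a unit vector $u$, the quadratic form of the matrix at $u$ equals $\sum_ip_i\langle\mathcal P^*(uu^H),a_ia_i^H-I\rangle$. This is a weighted sum of independent centered exponentials, with $\|w\|_2\le b\|\mathbf p\|_2$ and $\|w\|_\infty\le b\|\mathbf p\|_\infty$. Apply Lemma 1(i) with $x=O(m)$ to both tails, over a $1/4$-net of the sphere. $\square$

The next lemma boosts a weak second moment bound by concentration, a device due to Frieze [19].

**Lemma 4.** *Let $q\to\infty$ and $\ln q=o(L)$. Suppose $D_1,\dots,D_q\in\mathcal H$ satisfy $\max_{j,k}|\langle D_j,D_k\rangle-\delta_{jk}|\to0$. Then*
$$\max_j\langle D_j,W-I\rangle\ge(1-o_P(1))\sqrt{2\ln q/L}.$$

*Proof.* Put $\xi_j=\langle D_j,W-I\rangle$. Fix $0<\vartheta<1$ and let $t=\vartheta\sqrt{2\ln q/L}$. Expanding the left side of (11) gives, for each real $\theta$ and uniformly in $j$,
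$$\ln\mathbb E\exp\big(\theta\sqrt{L\ln q}\,\xi_j\big)=(\theta^2/2+o(1))\ln q .$$
The Gärtner–Ellis theorem [20], applied along any sequence of indices, gives $\Pr\{\xi_j>t\}=q^{-\vartheta^2+o(1)}$ uniformly in $j$. For $j\ne k$, Lemma 1(i) applied to $D_j+D_k$ gives $\Pr\{\xi_j>t,\ \xi_k>t\}\le q^{-2\vartheta^2+o(1)}$. The number $Z$ of indices with $\xi_j>t$ therefore satisfies
$$\Pr\{Z>0\}\ge(\mathbb EZ)^2/\mathbb EZ^2\ge q^{-o(1)}.$$

Write $W=YY^H$, where $Y$ has i.i.d. $\mathcal{CN}(0,1/L)$ entries. Let $\mathcal A$ be the set of $Y$ with $Z>0$. Gaussian concentration [21] gives, for the Frobenius distance,
$$\Pr(\mathcal A)\,\Pr\{\operatorname{dist}(Y,\mathcal A)\ge\eta\}\le e^{-L\eta^2/2}.$$
Hence there is $\eta=o(t)$ such that whp some $Y'\in\mathcal A$ lies within distance $\eta$ of $Y$. Also, by Lemma 1(i), whp $\|D_jY\|_F^2=\langle D_j^2,W\rangle\le2$ for all $j$. Then
$$|\langle D_j,Y'Y'^H-YY^H\rangle|\le2\sqrt2\,\eta+\|D_j\|\eta^2=o(t)$$
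for all $j$. So $\max_j\xi_j\ge(1-o(1))t$ whp, and $\vartheta<1$ was arbitrary. $\square$

**Proof of Theorem 2.** Write $R\preceq\nu M$ with $\nu\to1$. Fix $1<c_1<c_0$, and fix $\eta\in(0,1)$ with $c_2=(1-\eta)^2c_1>1$.

*Controlling false indices.* We claim that whp
$$L\|(\Pi_{\mathcal S\cup\mathcal J}-\Pi_{\mathcal S})e\|_F^2\le2c_1|\mathcal J|\ln N\qquad\text{for all }\mathcal J\subset\mathcal S^c,\ |\mathcal J|\le K. \tag{13}$$
For $|\mathcal J|=k\ge1$, take an $\eta$-net of the unit sphere in the range of $\Pi_{\mathcal S\cup\mathcal J}-\Pi_{\mathcal S}$, with at most $(3/\eta)^k$ points. If (13) fails at $\mathcal J$, some net point $D$ satisfies $\langle D,e\rangle>\sqrt{2c_2k\ln N/L}$. By passing to subsequences, it suffices to treat two cases.

If $K\ln N=o(L)$, then (6) and Lemma 1(i) bound the probability of this event by $N^{-(c_2-o(1))k}$, uniformly in $k\le K$.

If $m=o(L)$, Lemma 2 gives $b\to1$ with $\|W\|\le b$ whp. Since $D$ is orthogonal to the $\phi_i$ with $i\in\mathcal S$, we have $\operatorname{tr}(U^HDU)=\langle D,\mathcal T_MR\rangle=0$. Lemma 1(ii) then gives the same bound for the intersection with the common event $\{\|W\|\le b\}$.

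In both cases the union bound is at most $\sum_{k\ge1}(3N^{1-c_2+o(1)}/\eta)^k\to0$. This proves (13).

*Controlling missed indices.* For $i\in\mathcal S$ we have $\sqrt\Delta\le p_ia_i^HM^{-1}a_i\le\nu$. Take $\delta=1/N$ in (7). Since $\ln(s/\delta)\le2\ln N\le2L\Delta/B$, for large $B$ we get
$$t_1\le\nu\big(2\sqrt{\Delta/B}+2\Delta/B\big)\le\sqrt\Delta/2 .$$
Thus whp $\hat p_i\ge p_i/2$ on $\mathcal S$. By (3), the matrix $D$ in (8) then satisfies $\|D\|_F^2\ge k_1\Delta/4$.

Fix $\theta\in(c_1/c_0,1)$. By (13),
$$2L\langle D,\Pi_{\mathcal S}^\perp z\rangle=2L\langle D,(\Pi_{\mathcal S\cup\mathcal I}-\Pi_{\mathcal S})e\rangle\le\theta L\|D\|_F^2+(2c_1/\theta)k_0\ln N .$$
Inserting both estimates into (8) gives
$$g(\mathcal I)-g(\mathcal S)\ge k_1\big[(1-\theta)L\Delta/4-\rho_+\big]+k_0\big[\rho_--(2c_1/\theta)\ln N\big].$$
Both brackets are positive if $B>4/(1-\theta)$. $\square$

**Proof of Proposition 1.** Let $m=2q+1$, and let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis. Let $\mathcal Q$ be spanned by $I$ and the standard off-diagonal Hermitian basis matrices of the leading $q\times q$ block.

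The first $m$ columns of $A$ are the $\mathbf e_j$. The remaining columns are unit vectors supported on coordinates $q+1,\dots,2q$, with $N=(q^2+q)^2$ columns in all. Choose them so that their entries and mutual inner products are uniformly $o(1)$, and their outer products span the Hermitian matrices on that block. Independent uniform unit vectors have these properties whp. Then $l=q^2+q$, so $N=l^2$.

The matrices $a_ja_j^H$ and $I/\sqrt m$ have mutual inner products $o(1)$, and they are orthogonal to the other basis matrices of $\mathcal Q$. Hence $C_{\min}\to1$ for $K=2$. Take $\mathcal S=\{m\}$, so that $R=I+\mathbf e_m\mathbf e_m^H$.

The space $\mathcal V=\mathcal Q+\operatorname{span}(\mathbf e_m\mathbf e_m^H)$ is invariant under congruence by $R^{-1/2}$. With $M=\hat R$ and $W=R^{-1/2}\hat RR^{-1/2}$, it follows that
$$\|\Pi_{\mathcal S}^\perp z\|_F^2=\min_{X\in\mathcal V}\|W^{-1/2}(W-X)W^{-1/2}\|_F^2 .$$
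Let $\hat X$ be the minimizer and put $F=W^{-1}(W-\hat X)W^{-1}$. Let $E=W-I$, let $P$ project onto $\mathcal V^\perp$, and put $E_1=PE$. The normal equations give $PF=F$. Also $P(WFW)=E_1$, since $I,\hat X\in\mathcal V$. Thus
$$F=E_1-P(EF+FE+EFE).$$
We have $\|E\|=O_P(\sqrt{m/L})=o_P(1)$ and $\|E\|_F=O_P(m/\sqrt L)$. Substituting the identity into itself gives
$$\|F-E_1+P(EE_1+E_1E)\|_F=O_P(m^2/L^{3/2}). \tag{14}$$

Test this against $Z=\operatorname{diag}(I_q,-I_q,0)\in\mathcal V^\perp$. First, $\langle Z,E_1\rangle=\langle Z,E\rangle=O_P(\sqrt{m/L})$. Next,
$$\langle Z,EE_1+E_1E\rangle=2\operatorname{Re}\sum_{i,k}Z_{ii}E_{ik}(E_1)_{ki}.$$
The projector $P$ deletes the off-diagonal entries of the first block, keeps all other off-diagonal entries, and acts as an orthogonal projection on the diagonal. So the terms linking the two blocks cancel, and the diagonal and last column contribute $O_P(m/L)$. What remains is
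$$-2\sum_{q<i,k\le2q,\ i\ne k}|E_{ik}|^2=-(2+o_P(1))\,q^2/L .$$
The last step is Chebyshev's inequality: the variables $L|E_{ik}|^2$ have mean one and bounded variance, and are independent for disjoint index pairs.

With (14), we obtain $\langle Z,F\rangle=(2+o_P(1))q^2/L$. Some $j\le2q$ therefore has $|F_{jj}|\ge(1-o_P(1))q/L$. Adding this index lowers the first term of $g$ by at least
$$LF_{jj}^2/(W^{-1})_{jj}^2\ge(1-o_P(1))\,q^2/L\gg\ln m .$$
Since $\|\phi_j\|_F\le(W^{-1})_{jj}$, it raises the penalty by at most $2c\ln N+\ln L+o_P(1)=O(\ln m)$. Hence $g(\mathcal S\cup\{j\})<g(\mathcal S)$ whp. $\square$

**Proof of Theorem 3.** Rescale so that $\Lambda_{\min}(R_0)=1$. Then $\|\mathbf p\|_1\le1$ and $m\|\mathbf p\|_\infty\to0$, so $m\|\mathbf p\|_2^2\to0$. Now
$$R-R_0=\Sigma-\Sigma_0+\sum_{i\in\mathcal S}p_i(a_ia_i^H-I).$$
Lemma 3(ii), applied to the identity map and to $P_{\mathcal Q}$, gives
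$$\|R-R_0\|=o_P(1),\qquad\|P_{\mathcal Q}R-R_0\|=o_P(1). \tag{15}$$
Since $I\in\mathcal Q$, the two definitions of $J$ agree. Also $p_{\min}^2J\le p_{\min}^2m^2\to0$, so $L^\star\gg\ln N$.

*Part (i).* Lemma 2 and (15) give $\|M-R_0\|=o_P(1)$. By (2) and Lemma 3(i), whp
$$R\preceq(1+o(1))M,\qquad C(M)=1-o(1),\qquad\Delta(M)\ge(1-o(1))p_{\min}^2J .$$
Condition on $A$ and the held-out snapshots, and apply Theorem 1 with $\delta=1/\ln N$. As $L\gg\ln N$,
$$\sqrt L\,t_0=(1+o(1))\sqrt{2\ln N},\qquad\sqrt L\,t_1=\sqrt{2\ln s}+o(\sqrt{\ln N}).$$
On the other hand,
$$\sqrt{L\Delta}\ge(1-o(1))\sqrt{1+\varepsilon}\,\big(\sqrt{2\ln N}+\sqrt{2\ln s}\big).$$
We have $\rho_\pm=2c\ln N$, $\sqrt L\,\lambda/\alpha=c\sqrt{2\ln N}$ and $C'\to1$. Since $1<c<\sqrt{1+\varepsilon}$, all conditions of Theorem 1 eventually hold.

*Part (ii): the least favorable noise.* In case (a), let $\mathcal P=0$. In case (b), let $\mathcal P$ be the projector onto $\mathcal Q$ that is orthogonal for the inner product $\operatorname{tr}(R_0^{-1}XR_0^{-1}Y)$. Its norm is at most $\|R_0\|=O(1)$. For each $\mathcal I$ of size $s$, set
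$$\Sigma_{\mathcal I}=\Sigma_0-p\,\mathcal P\sum_{i\in\mathcal I}(a_ia_i^H-I)$$
if the correction obeys the bound in Lemma 3(ii) with $b=\|R_0\|$. Otherwise set $\Sigma_{\mathcal I}=\Sigma_0$. In both cases this choice satisfies (G2). Let $R_{\mathcal I}$ be the covariance (1) with support $\mathcal I$ and noise $\Sigma_{\mathcal I}$.

Since $N^2e^{-m}\to0$, whp the first alternative holds for $\mathcal S$ and for all swaps $\mathcal S_{ij}=(\mathcal S\setminus\{i\})\cup\{j\}$, where $i\in\mathcal S$ and $j\notin\mathcal S$. Then
$$R_{\mathcal S_{ij}}=R_{\mathcal S}+p(H_j-H_i),\qquad H_j=(\mathrm{Id}-\mathcal P)(a_ja_j^H-I).$$
In case (b), $R_0^{-1/2}H_jR_0^{-1/2}$ is the vector $\psi_j$ of Lemma 3. In case (a), it is the corresponding vector for the subspace $\{0\}$, whose mean squared norm differs from $J$ by at most $\kappa=o(J)$. Put $D_j=R_{\mathcal S}^{-1/2}H_jR_{\mathcal S}^{-1/2}/\sqrt J$. Lemma 3(i), (15) and polarization show that whp
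$$\max_{j,k}|\langle D_j,D_k\rangle-\delta_{jk}|=o(1).$$
We condition on such $A$ and $\mathcal S$.

*Part (ii): a swap with larger likelihood.* An estimator can ignore snapshots, so we may take $L=\lfloor(1-\varepsilon)L^\star\rfloor$. Under the uniform prior, maximum likelihood over the $R_{\mathcal I}$ has the largest success probability. It therefore suffices to show that whp some swap has strictly larger likelihood than $\mathcal S$.

Let $\beta=p\sqrt J$, so that $\beta\asymp\sqrt{\ln N/L}\to0$. Put
$$W=R_{\mathcal S}^{-1/2}\hat RR_{\mathcal S}^{-1/2},\qquad\xi_j=\langle D_j,W-I\rangle,$$
$$X=\beta(D_j-D_i),\qquad X'=I-(I+X)^{-1}.$$
The log-likelihood ratio of $\mathcal S_{ij}$ to $\mathcal S$, divided by $L$, equals
$$\langle X',W-I\rangle+\operatorname{tr}X'-\ln\det(I+X).$$
The last two terms sum to $-\tfrac12\|X\|_F^2(1+O(\beta))=-(1+o(1))\beta^2$. Further, $\|X'-X\|_F=O(\beta^2)$. Lemma 1(i) and a union bound over at most $N^2$ swaps give $\langle X'-X,W-I\rangle=o_P(\beta^2)$ uniformly. The normalized ratio is thus
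$$\beta(\xi_j-\xi_i)-\beta^2+o_P(\beta^2), \tag{16}$$
uniformly in $i$ and $j$.

By passing to subsequences, we may assume that $s$ is bounded or tends to infinity. Apply Lemma 4 to $\{D_j\}_{j\notin\mathcal S}$, which has at least $N/2$ members. If $s\to\infty$, apply it also to $\{-D_i\}_{i\in\mathcal S}$. If $s$ is bounded, use $\xi_i=O_P(L^{-1/2})$ instead. In either case,
$$\max_{j\notin\mathcal S}\xi_j-\min_{i\in\mathcal S}\xi_i\ge(1-o_P(1))\frac{\sqrt{2\ln N}+\sqrt{2\ln s}}{\sqrt L}\ge\frac{1-o_P(1)}{\sqrt{1-\varepsilon}}\,\beta .$$
So whp (16) is positive for some swap. $\square$
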